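# Deriving Unique Pareto-Optimal Priorities From Inconsistent PCM for the General Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Priorities can be derived from an inconsistent Pairwise Comparison Matrix (PCM) by finding the nearest consistent matrix in an $\ell_p$ distance. For $p=\infty$, Anholcer and Fülöp gave a network algorithm that selects a unique, Pareto-optimal solution. We show that their solution can be approximated in polynomial time by rational vectors that are exactly Pareto-optimal. We then extend their result to every $p>1$, for matrices with entries bounded by an explicit constant $M_p$. This bound is best possible for uniqueness. For $p=1$ and $2<p<\infty$ the problem becomes NP-hard as soon as the bound is exceeded. For least squares the two thresholds differ: uniqueness is lost above $3.330\ldots$, while a fully polynomial approximation algorithm exists below $2+\sqrt3$ and the problem is NP-hard above it.

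## 1 Introduction

In the Analytic Hierarchy Process [17], a Decision Maker states for each pair among $n$ variants a ratio $a_{ij}>0$, expressing how strongly variant $i$ is preferred to variant $j$. The answers form a PCM, that is, a positive matrix $A=[a_{ij}]$ with $a_{ji}=1/a_{ij}$. The matrix is *consistent* if $a_{ij}=v_i/v_j$ for some positive vector $v$, whose entries then serve as the priorities.

The answers are normally taken from a bounded scale, such as Saaty's scale from $1/9$ to $9$. We write $\mathcal A(M)$ for the class of PCMs of all orders $n\ge2$ with entries in $[1/M,M]$. The class $\mathcal A(\infty)$ contains all PCMs.

## 2 Problem formulation

For an inconsistent matrix, the quality of $v$ is measured by the deviations $|a_{ij}-v_i/v_j|$. A vector is *Pareto-optimal* if no other positive vector decreases one deviation without increasing another. The deviations are aggregated by the general means

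$$G_p(A,v)=\Big[\frac1{n^2}\sum_{i,j}\Big|a_{ij}-\frac{v_i}{v_j}\Big|^p\Big]^{1/p},\qquad G_\infty(A,v)=\max_{i,j}\Big|a_{ij}-\frac{v_i}{v_j}\Big|.$$

For $1\le p\le\infty$ we study the problem

$$\min\{G_p(A,v):\ v_1=1,\ v>0\}.\tag{1}$$

The case $p=2$ is the Least Squares Method (LSM) [7], and $p=\infty$ is the least worst absolute error (LWAE) problem.

Anholcer and Fülöp [3] determined when LWAE has a unique optimum. They also proved that a sequence of shortest path problems always selects one optimal vector, denoted here by $v^{(\infty)}$, and that this vector is Pareto-optimal [3, Theorems 4.9 and 5.1]. Their argument assumes that each subproblem is solved exactly, whereas their subroutines are approximate. They asked whether the approach extends to $p=1$.

For $p=2$, Fülöp [10] proved convexity in logarithmic variables, and hence uniqueness, when no entry exceeds $3.330191\ldots$. Fülöp, Koczkodaj and Szarek [11] noted that the exact threshold for a unique local optimum lies between this number and about $3.6$, and left it undetermined. LSM is often described as difficult (see [11]), but we know of no earlier NP-hardness proof for (1).

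Pareto-optimal vectors were characterized by Blanquero, Carrizosa and Conde [5]; see [12] for recent developments. Bozóki and Fülöp [6] used linear programming to find a Pareto-optimal vector dominating a given one. Together with bisection this gives a Pareto-optimal vector with nearly optimal $G_\infty$, but such a vector need not be close to $v^{(\infty)}$. Tropical methods [16] treat the Chebyshev distance between the logarithms of the entries, which is a different objective.

To describe our results, put $M_\infty=\infty$ and, for $1\le p<\infty$,

$$r_p=\frac{p+1+\sqrt{(p+1)^2-4}}2,\qquad M_p=r_p^{(p+3)/(2p)}.\tag{2}$$

Thus $M_1=1$, $M_2$ is Fülöp's constant, and $M_3=2+\sqrt3$. Since $M_p\ge\sqrt p$, a matrix with largest entry $M$ belongs to $\mathcal A(M_p)$ for all $p\ge M^2$. We prove the following.

1. **Extension to all $1<p\le\infty$.** On $\mathcal A(M_p)$, network algorithms approximate a uniquely determined, Pareto-optimal solution of (1) in polynomial time (Theorem 5.2). For $p=\infty$ this solution is the vector of [3].
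2. **The range is exact.** For every finite $p$, uniqueness fails on $\mathcal A(M)$ when $M>M_p$ (Theorem 4.3). For $p=2$ this settles the question from [11].
3. **Beyond this range the problem is hard.** For $p=1$ and $2<p<\infty$, problem (1) is NP-hard on $\mathcal A(M)$ for every $M>M_p$ (Theorem 7.4). In particular, unless P = NP, the method of [3] has no polynomial analogue for $p=1$ on any nontrivial scale.
4. **LSM is an exception.** It has a fully polynomial additive approximation algorithm when $M<2+\sqrt3$ (Theorem 6.4), and it is NP-hard when $M>2+\sqrt3$ (Theorem 7.4).

For $1<p<2$ we prove NP-hardness when $M\ge5$, but we do not determine the exact complexity threshold.

In statements about complexity, a finite $p$ is a fixed rational number, the matrix and the accuracy $\varepsilon\in(0,1)$ are rational, and time is counted in bit operations. We always write $w_j=\ln v_j$. For vectors normalized by $v_1=v'_1=1$ we put $\operatorname{dist}(v,v')=\max_j|w_j-w'_j|$. For finite $p$ let

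$$f_a(t)=|e^t-a|^p+|e^{-t}-1/a|^p,\qquad F(w)=\sum_{i<j}f_{a_{ij}}(w_i-w_j)=n^2G_p(A,v)^p.$$

The function $f_a$ is strictly decreasing up to $\ln a$ and strictly increasing afterwards. Also $f_{1/a}(t)=f_a(-t)$.

## 3 Polynomial algorithm for the LWAE problem

Let $M$ be the largest entry of $A$. Define the signed errors

$$E_{ij}=\varphi_{a_{ij}}(w_i-w_j),\qquad \varphi_a(t)=\begin{cases}1/a-e^{-t},&t\le-\ln a,\\ e^t-a,&t\ge-\ln a.\end{cases}$$

Then $E_{ji}=-E_{ij}$, and $|E_{ij}|$ is the larger of the two deviations of the pair $i,j$. The function $\varphi_a$ is continuous. Its slope is at least $1/M$ everywhere, and at most $2M$ wherever $|\varphi_a|\le M$. For $z\ge0$,

$$E_{ij}\le z\iff v_j\ge\max\Big\{a_{ji}-z,\frac1{a_{ij}+z}\Big\}v_i.\tag{3}$$

In these terms, the procedure of [3] maintains a partition of the indices into blocks, starting from singletons. Ratios inside a block are frozen. At each stage the blocks are rescaled so as to minimize the largest error $z$ between different blocks. The arcs with $E_{ij}=z$ form a digraph on the blocks, and each of its strong components is merged into one block. When one block remains, the normalized vector is $v^{(\infty)}$.

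For a nonempty proper subset $S$ of the indices, put

$$b_S=\max_{i\in S,\,j\notin S}E_{ij}-\max_{i\in S,\,j\notin S}E_{ji}.$$

We call $v$ *$\eta$-balanced* if $|b_S|\le\eta$ for every $S$. This is an approximate, nonlinear version of the max-balancing of Schneider and Schneider [18], who also used contraction of cycles.

**Lemma 3.1.** *The vector $v^{(\infty)}$ is $0$-balanced. If $v$ is $\eta$-balanced, then $\operatorname{dist}(v,v^{(\infty)})\le nM\eta/2$.*

*Proof.* Given $S$, consider the first stage that creates a block meeting both $S$ and its complement, and let $z$ be its level. Before this stage $S$ is a union of blocks. The merged component therefore contains an arc leaving $S$ and an arc entering $S$, and both are frozen with error $z$. The levels do not increase, so no final error across $S$ exceeds $z$. Hence $b_S=0$.

Now sort the numbers $w_i-w_i^{(\infty)}$. Let $\gamma>0$ be a gap between consecutive ones, and let $S$ consist of the indices above it. On passing from $v^{(\infty)}$ to $v$, each $E_{ij}$ with $i\in S$, $j\notin S$ grows by at least $\gamma/M$. Thus $2\gamma/M\le\eta$. There are fewer than $n$ gaps, and one of the sorted numbers is $0$. ∎

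The lemma allows us to work without identifying the binding arcs exactly. As in [3], the blocks can be rescaled so that (3) holds between different blocks if and only if the associated network has no negative cycle. We call such a level $z$ *feasible*. The Bellman–Ford algorithm, applied to (3) in multiplicative form, finds either a rescaling or a simple negative cycle in rational arithmetic.

**Algorithm 1** (approximate contraction)

- **Step 1:** Fix a rational $\zeta\in(0,1/n]$. Start from $v=(1,\dots,1)$ and singleton blocks.
- **Step 2:** Find by bisection the least feasible $z\in\{0,\zeta,2\zeta,\dots\}$, and rescale the blocks accordingly.
- **Step 3:** If $z=0$, merge all blocks. Otherwise find a negative cycle for the level $z-\zeta$ and merge its blocks.
- **Step 4:** Normalize $v$ and round it to $O(\log(M/\zeta))$ binary digits, changing each $E_{ij}$ by at most $\zeta$. If one block remains, STOP. Otherwise return to Step 2.

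**Proposition 3.2.** *Algorithm 1 returns a $4nM^2\zeta$-balanced vector in time polynomial in the encoding lengths of $A$ and $\zeta$.*

*Proof.* There are at most $n-1$ stages. Their levels satisfy $z_1\le M-1+\zeta$ and $z_{k+1}\le z_k+\zeta$. By induction, a pair lying in different blocks at the start of stage $k$ has $|E_{ij}|\le z_k+(l-k+1)\zeta$ after any stage $l\ge k$. In particular, all levels and errors are at most $M$. Hence all ratios lie in $[1/(2M),2M]$, the rounding in Step 4 is possible, and the running time is polynomial.

Consider the cycle found at a level $z>0$. The sum of $w_i-w_j$ over its arcs $(i,j)$ is unchanged by rescaling blocks. Negativity of the cycle means that this sum exceeds $\sum\varphi_{a_{ij}}^{-1}(z-\zeta)$. After Step 2 each of its arcs satisfies

$$w_i-w_j\le\varphi_{a_{ij}}^{-1}(z)\le\varphi_{a_{ij}}^{-1}(z-\zeta)+M\zeta .$$

So each of them has $w_i-w_j\ge\varphi_{a_{ij}}^{-1}(z)-nM\zeta$, and therefore $E_{ij}\ge z-2nM^2\zeta$.

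Given $S$, take the first stage that creates a block meeting $S$ and its complement. If its level $z$ is positive, the cycle crosses $S$ in both directions. At termination, both maxima in $b_S$ then lie in $[z-2nM^2\zeta-n\zeta,\ z+n\zeta]$. If $z=0$, both lie in $[-n\zeta,n\zeta]$. ∎

Rounding may destroy Pareto-optimality. We restore it with the following criterion.

**Fact 3.3** ([5, Corollary 10]). *A vector $v$ is Pareto-optimal if and only if the digraph with arc set $\{(i,j):i\ne j,\ v_i/v_j\ge a_{ij}\}$ is strongly connected.*

The next lemma is a combinatorial counterpart of the correction in [6].

**Lemma 3.4.** *From a rational vector $v$ one can compute in polynomial time a rational Pareto-optimal vector $v'$ without increasing any deviation. If $v$ is $\eta$-balanced, then $\operatorname{dist}(v,v')\le nM\eta$.*

*Proof.* While the digraph of Fact 3.3 is not strongly connected, let $S$ be its strong component with no entering arc. Then $E_{ij}>0$ for all $i\in S$, $j\notin S$. Multiply the coordinates in $S$ by $\max_{i\in S,j\notin S}a_{ij}v_j/v_i<1$. No deviation increases and no arc disappears, while a new arc enters $S$. The next set $S$ thus strictly contains the present one, and there are fewer than $n$ steps.

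Coordinates outside $S$ have never been changed. So a ratio between an old and a new member of $S$ is the product of a ratio inside the old set, an entry of $A$, and a ratio of the original vector. The encoding lengths therefore grow additively.

If $v$ is $\eta$-balanced, the errors leaving $S$ were originally at least as large as they are now. They were then all positive, and hence at most $b_S\le\eta$. Each step therefore lowers the coordinates $w_i$, $i\in S$, by at most $M\eta$. ∎

Taking $\zeta=\varepsilon/(6n^2M^3)$ in Proposition 3.2 and applying Lemmas 3.1 and 3.4, we obtain the main result of this section.

**Theorem 3.5.** *For every PCM, a rational Pareto-optimal vector $v$ with $\operatorname{dist}(v,v^{(\infty)})\le\varepsilon$ can be computed in time polynomial in the size of $A$ and $\log(1/\varepsilon)$.*

## 4 Uniqueness of the solution

Let $1\le p<\infty$ and $A\in\mathcal A(M)$, and put $R=2\ln(8M)$. The function $F$ is coercive on the hyperplane $w_1=0$, so it has a minimizer. We first bound the minimizers independently of $n$ and $p$.

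**Lemma 4.1.** *Every minimizer of $F$ satisfies $|w_i-w_j|\le R$ for all $i,j$.*

*Proof.* Put

$$\Gamma_i(s)=\Big[\frac1n\sum_jf_{a_{ij}}(s-w_j)\Big]^{1/p},\qquad \Gamma(s)=\Big[\frac1n\sum_j2\cosh\big(p(s-w_j)\big)\Big]^{1/p}.$$

Minkowski's inequality gives $|\Gamma_i-\Gamma|\le2M$. Since $F(w)\le F(0)$, some index $k$ has $\Gamma_k(w_k)\le2M$. By optimality, $w_i$ minimizes $\Gamma_i$. Hence

$$\Gamma(w_i)\le\Gamma_i(w_k)+2M\le\Gamma_k(w_k)+6M\le8M.$$

By Jensen's inequality, $\frac1n\sum_j|w_i-w_j|\le\ln(8M)$ for every $i$. The triangle inequality completes the proof. ∎

**Lemma 4.2.** *Let $1<p<\infty$.*

1. *If $0<|t-\ln a|\le\ln p$, then $f_a''(t)>0$.*
2. *If $a>M_p$, then $f_a''(\ln(a/r_p))<0$.*
3. *If $1/M_p\le a\le M_p$, then $f_a$ is strictly convex. For every bounded interval $I$ there are $c>0$ and $K\ge2$, independent of $a$, such that*
$$f_a(t+d)-f_a(t)-f_a'(t)d\ge c|d|^K\qquad\text{for }t,t+d\in I.$$

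*Proof.* For $t\ne\ln a$ and $r=ae^{-t}$, differentiation gives

$$f_a''(t)=p\,|e^t-a|^{p-2}e^{2t}\big[p-r+a^{-2p}r^{p+1}(pr-1)\big].\tag{4}$$

The bracket is positive for $1/p\le r\le p$, which proves part 1. For $r>p$ it has the sign of $\psi(r)-a^{2p}$, where

$$\psi(r)=r^{p+1}\frac{pr-1}{r-p},\qquad \frac{\psi'(r)}{\psi(r)}=\frac{p(p+1)\,(r^2-(p+1)r+1)}{r(pr-1)(r-p)}.$$

So $r_p$ is the only minimizer of $\psi$ on $(p,\infty)$. From $p=r_p+1/r_p-1$ we get $\psi(r_p)=r_p^{p+3}=M_p^{2p}$. This proves part 2.

In part 3, for $r\ge1$ the bracket is at least its value for $a=M_p$. That value is an analytic function of $r$, positive on $[1,\infty)$ except at $r_p$. The case $r\le1$ reduces to this one by $f_a(t)=f_{1/a}(-t)$. As $f_a'$ is locally absolutely continuous, $f_a$ is strictly convex.

Zeros of analytic functions have finite order. Hence on $I$ we have $f_a''(t)\ge c'\delta(t)^{K'}$ with uniform constants, where $\delta(t)$ is the distance from $t$ to the three points $\ln a$ and $\ln a\pm\ln r_p$. The first half of the segment from $t$ to $t+d$ contains an interval of length $|d|/24$ on which $\delta\ge|d|/24$. Taylor's formula with integral remainder gives the required inequality. ∎

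For $p=1$ we have instead

$$f_a(t)=2\,|\sinh t-\sinh\ln a|,\tag{5}$$

so $f_a''(t)<0$ whenever $0<t<\ln a$.

Nonconvexity of a single term need not produce two optima. The next proof arranges for all the curvature at one coordinate to come from concave terms.

**Theorem 4.3.** *Let $1\le p<\infty$ and $M\ge1$. Problem (1) has exactly one optimal solution for every $A\in\mathcal A(M)$ if and only if $M\le M_p$.*

*Proof.* Sufficiency follows from Lemma 4.2 for $p>1$, and is trivial for $p=1$.

Let $M>M_p$. Put $\tau=\frac12\ln M$ if $p=1$, and $\tau=\ln(M/r_p)$ otherwise. Since $1<r_p<M_p^2$ for $p>1$, in all cases

$$|\tau|<\ln M,\qquad f_M''(\tau)<0.\tag{6}$$

Each matrix below has a distinguished index $o$ and an involution $\sigma$ fixing $o$, with $a_{\sigma(j)\sigma(i)}=a_{ij}$. Then $F$ is invariant under $w_i\mapsto-w_{\sigma(i)}$. We normalize by $w_o=0$ and suppose that the minimizer is unique, so that every symmetry fixes it. Pairs that are not mentioned receive the entry $1$, and $N$ is large.

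*Case $p\le2$.* If $p>1$, then $r_p<M_p<r_p^2$, and by decreasing $M$ we may assume $M\le r_p^2$. Thus $0<2\tau\le\ln M$. Take the index $o$ and two sets $U,L$ of $N$ indices each, exchanged by $\sigma$. For $u\in U$ and $l\in L$ put

$$a_{uo}=a_{ol}=M,\qquad a_{ul}=e^{2\tau}.$$

Permutations within $U$ and within $L$ are also symmetries. So the minimizer equals some $t_N$ on $U$ and $-t_N$ on $L$. Comparison with the value $\tau$ gives

$$N^2f_{e^{2\tau}}(2t_N)+2Nf_M(t_N)\le2Nf_M(\tau),$$

and hence $t_N\to\tau$. The second derivative of $F$ with respect to $w_o$ is $2Nf_M''(t_N)$. It is negative for large $N$, a contradiction.

*Case $p>2$.* Take indices $o,u,l$ and a set $Z$ of $N$ further indices, and let $\sigma$ exchange only $u$ and $l$. Put $a_{uo}=a_{ol}=M$, and $a_{uj}=a_{jl}=e^\tau$ for $j\in Z$. The minimizer vanishes on $Z$ and has $w_u=-w_l=t_N$. Comparison with $\tau$ gives $2Nf_{e^\tau}(t_N)=O(1)$, so again $t_N\to\tau$. Since $f_1''(0)=0$, the second derivative with respect to $w_o$ is $2f_M''(t_N)<0$, a contradiction. ∎

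## 5 Deriving the priorities for the general means

For $1<p<\infty$ and $A\in\mathcal A(M_p)$, let $v^{(p)}$ be the unique optimum. In place of shortest paths we use the convex cost dual network flow algorithm.

**Fact 5.1** ([1]). *Let $\phi_{ij}$ be convex integer-valued functions on $\{-2L,\dots,2L\}$. The sum $\sum_{i<j}\phi_{ij}(k_i-k_j)$ can be minimized over integer vectors with $k_1=0$ and $|k_i|\le L$ using a number of operations and function evaluations polynomial in $n$, $\log L$ and the encoding length of the values.*

**Theorem 5.2.** *Let $1<p\le\infty$ and $A\in\mathcal A(M_p)$. The vector $v^{(p)}$ is Pareto-optimal. A rational Pareto-optimal vector $v$ with $\operatorname{dist}(v,v^{(p)})\le\varepsilon$ can be computed in time polynomial in the size of $A$ and $\log(1/\varepsilon)$.*

*Proof.* The case $p=\infty$ follows from [3, Theorem 5.1] and Theorem 3.5. For finite $p$, the optimum is Pareto-optimal because $G_p$ increases strictly with each deviation.

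Take $M=M_p$, and let $c,K$ be given by Lemma 4.2 for $I=[-2R-2,2R+2]$. Let $h$ be a negative power of $2$ and let $L=\lceil R\rceil/h$. The second differences of $k\mapsto f_{a_{ij}}(hk)$ are at least $2ch^K$. Evaluate these functions by a fixed rule, as multiples of a common power of $2$, with error at most $ch^K/2$. The rounded functions are still convex, so Fact 5.1 applies after scaling. By Lemma 4.1 it yields a point with $F\le\min F+O(n^2h)$.

This estimate survives a sufficiently accurate rational approximation of $v$, followed by the correction of Lemma 3.4. On the other hand, $F$ is convex and its gradient vanishes at $w^{(p)}$. Lemma 4.2 therefore gives

$$F(w)-\min F\ge c\min\{1,\operatorname{dist}(v,v^{(p)})\}^K.$$

It suffices to take $h$ of order $\varepsilon^K/n^2$. ∎

The vector of [3] is the limit of this family. The corresponding statement for linear approximation is classical [8]. Here we also obtain a rate.

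**Proposition 5.3.** *If $A\in\mathcal A(M)$ and $1<p<\infty$, every optimal solution $v$ of (1) satisfies*

$$\operatorname{dist}(v,v^{(\infty)})\le\frac{32nM^3\ln(32n^2M^3)}{p-1}.$$

*Proof.* By Lemma 4.1, all ratios and errors are at most $X=64M^2$. The derivative $f'_{a_{ij}}(w_i-w_j)$ has the sign of $E_{ij}$, and its absolute value lies between $p|E_{ij}|^{p-1}/M$ and $2pX|E_{ij}|^{p-1}$.

For any $S$, these derivatives sum to zero over the at most $n^2/4$ pairs $i\in S$, $j\notin S$. So the two maxima in $b_S$, say $y\ge y'$, are nonnegative and satisfy $y^{p-1}\le32n^2M^3(y')^{p-1}$. Hence $y-y'\le X\ln(32n^2M^3)/(p-1)$, and Lemma 3.1 applies. ∎

## 6 New algorithm for the LSM problem

In this section $p=2$, and $M<2+\sqrt3$ is fixed and may be assumed rational. Then $\kappa=4-M-1/M$ is positive. Implicit constants depend only on $M$.

For a positive integer $L$ put $h=\ln(1+1/L)$ and $R'=2\lceil R\rceil$, and let $\mathcal G=\{0,h,\dots,R'Lh\}$. The last point of this grid lies between $R$ and $R'$, and $e^s$ is rational for $s\in\mathcal G$. Let $w^*$ minimize $F$ on $\mathcal G^n$. By Lemma 4.1,

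$$F(w^*)\le\min F+O(n^2/L).\tag{7}$$

Put $V_i(s)=\sum_{j\ne i}f_{a_{ij}}(s-w_j^*)$, so that $w_i^*$ minimizes $V_i$ on $\mathcal G$. A single $V_i$ may have several nearly optimal points. The key observation is that their total displacement from $w^*$ is bounded independently of $n$.

**Lemma 6.1.** *Suppose that $u\in\mathcal G^n$ satisfies, for all $i$,*

$$|u_i-w_i^*|\le\eta,\qquad V_i(u_i)-V_i(w_i^*)\le\eta\,|u_i-w_i^*|.$$

*Then $\sum_i|u_i-w_i^*|=O(\eta)$.*

*Proof.* Define $W_a(t,d,d')=\int_0^1\!\int_0^1f_a''(t+xd-yd')\,dx\,dy$. With $q=2\cosh d-2\ge d^2$ we have

$$d^2W_a(0,d,d)=f_a(d)+f_a(-d)-2f_a(0)=2q^2+2(4-a-1/a)q.$$

So $W_a(0,d,d)\ge2\kappa$ for $a\in[1/M,M]$. By uniform continuity there is a constant $\omega>0$ such that $W_a(t,d,d')\ge\kappa$ whenever $|t|\le\omega$, $|d-d'|\le2\omega$ and $|d|,|d'|\le R'$.

Cut $[0,R']$ into $O(1)$ cells of length at most $\omega$, and put $d_i=u_i-w_i^*$. Classify the indices by the cell of $w_i^*$, the cell of $u_i$ and the sign of $d_i$. For one class $S$, let $D=\sum_{i\in S}|d_i|$. Replacing $w_i^*$ by $u_i$ for all $i\in S$ cannot decrease $F$, and so

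$$0\le\sum_{i\in S}\big(V_i(u_i)-V_i(w_i^*)\big)-\sum_{\substack{i,j\in S\\ i<j}}d_id_jW_{a_{ij}}(w_i^*-w_j^*,d_i,d_j)\le\eta D-\frac\kappa2D(D-\eta).$$

Thus $D\le(1+2/\kappa)\eta$. There are $O(1)$ classes. ∎

To use this lemma we need estimates of the unknown functions $V_i$. We borrow from algorithms for dense problems the idea of guessing a bounded number of linear statistics [4, 9], and of following a rough estimate by a refined one [15].

**Lemma 6.2.** *Fix $\delta\in(0,1)$. Let $Q$ be a rational $n\times n$ matrix with $|Q_{ij}|\le1$, let $\pi$ be a rational probability vector, and let $X$ be a rational box whose $j$th side has length at most $\Lambda\pi_j$. In polynomial time one can find a list of points of $X$, of size bounded in terms of $\delta$, with the following property. For every $x\in X$, some listed $x'$ satisfies $|(Q(x-x'))_i|\le\delta\Lambda$ for all $i$ outside a set of $\pi$-measure at most $\delta$.*

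*Proof.* Let $k=\lceil4/\delta^6\rceil$. For indices $i_1,\dots,i_k$ put

$$Z_{jl}=\sum_i\pi_iQ_{ij}Q_{il}-\frac1k\sum_{s=1}^kQ_{i_sj}Q_{i_sl}.$$

If the indices are drawn independently from $\pi$, then $\mathbb E|Z_{jl}|\le k^{-1/2}$. By trying all $n^k$ choices we find one with $\sum_{j,l}\pi_j\pi_l|Z_{jl}|\le k^{-1/2}$.

The range of each form $(Qx)_{i_s}$ on $X$ has length at most $\Lambda$. Cut it into $k$ equal parts. For each of the $k^k$ combinations of parts, list one point of $X$ realizing it, if there is one; this is a linear program. If $x$ and $x'$ realize the same combination and $d=x-x'$, then

$$\sum_i\pi_i(Qd)_i^2=\frac1k\sum_s(Qd)_{i_s}^2+\sum_{j,l}Z_{jl}d_jd_l\le(k^{-2}+k^{-1/2})\Lambda^2\le\delta^3\Lambda^2.$$

Markov's inequality completes the proof. ∎

Expanding the squares gives, up to an additive constant,

$$V_i(s)=\sum_{m\in\{\pm1,\pm2\}}(Q^{(m)}x^{(m)})_i\,e^{ms},\qquad x_j^{(m)}=e^{-mw_j^*}.\tag{8}$$

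Here the matrices have zero diagonals, and $Q_{ij}^{(\pm2)}=1$, $Q_{ij}^{(\pm1)}=-2a_{ij}^{\pm1}$ for $i\ne j$.

A *grid box* is a product of intervals of $\mathcal G$. Its *length* is the sum of the lengths of these intervals. The next algorithm receives a grid box of length $\Lambda>0$. The rational constants $C$ and $\delta$ are fixed in the proof below.

**Algorithm 2** (halving a box)

- **Step 1:** Split each interval longer than $\delta\Lambda$ into at most $2/\delta+1$ grid intervals of length at most $\delta\Lambda$. Output the resulting boxes that are single points. For each other resulting box $\prod_iI_i$, perform Step 2.
- **Step 2:** For each $m\in\{\pm1,\pm2\}$, apply Lemma 6.2 to $Q^{(m)}/(2M)$. Take $\pi_j$ proportional to the length of $I_j$, and the box whose $j$th side is spanned by $\{e^{-ms}:s\in I_j\}$. For each choice of four listed points, substitute them in (8) to obtain functions $\widetilde V_i$, let $u_i$ minimize $\widetilde V_i$ on $I_i$, and perform Step 3.
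- **Step 3:** Put $\widehat V_i(s)=\sum_{j\ne i}f_{a_{ij}}(s-u_j)$ and
$$J_i=\{s\in I_i:\ \widehat V_i(s)\le\widehat V_i(s')+C\delta\Lambda|s-s'|\ \text{ for all }s'\in I_i\}.$$
Output the smallest grid box containing $\prod_iJ_i$, provided that its length is at most $\Lambda/2$.

**Proposition 6.3.** *For suitable $C$ and $\delta$, Algorithm 2 outputs $O(1)$ boxes in time polynomial in $L$ and the size of $A$. If the input box contains $w^*$, then so does one of the output boxes.*

*Proof.* At most $1/\delta$ intervals are split in Step 1, so the number of boxes is bounded in terms of $\delta$. In the following estimates the implicit constants do not depend on $\delta$.

Consider the box $\prod_iI_i$ containing $w^*$, and assume that it is not a point. By Lemma 6.2, one choice in Step 2 gives $|\widetilde V_i'-V_i'|=O(\delta\Lambda)$ on $[0,R']$, except for indices whose intervals have total length at most $4\delta\Lambda$. For every nonexceptional index, the choice of $u_i$ implies

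$$V_i(u_i)-V_i(w_i^*)\le O(\delta\Lambda)\,|u_i-w_i^*|.$$

Also $|u_i-w_i^*|\le\delta\Lambda$ by Step 1. Apply Lemma 6.1, with $u_i$ replaced by $w_i^*$ at the exceptional indices. Adding the lengths of the exceptional intervals, we obtain $\sum_i|u_i-w_i^*|=O(\delta\Lambda)$.

Since $f_a''$ is bounded on $[-R',R']$, it follows that $|\widehat V_i'-V_i'|\le C\delta\Lambda$ on $[0,R']$ for *every* $i$. This defines $C$, independently of $\delta$. Consequently $w_i^*\in J_i$, and every $s\in J_i$ satisfies

$$V_i(s)-V_i(w_i^*)\le2C\delta\Lambda\,|s-w_i^*|.$$

Apply Lemma 6.1 again, choosing in each $J_i$ the point farthest from $w_i^*$. The box in Step 3 then has length $O(\delta\Lambda)$, which is at most $\Lambda/2$ for a small constant $\delta$.

All function values used are rational numbers of polynomial length. The quantity $\Lambda|s-s'|$ in Step 3 is an integer multiple of $h^2$. Replacing $h^2$ there by $L^{-2}\in[h^2,4h^2]$ makes the test rational and changes only the constants. ∎

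**Theorem 6.4.** *Let $p=2$ and fix $M<2+\sqrt3$. For $A\in\mathcal A(M)$, a rational Pareto-optimal vector with $F\le\min F+\varepsilon$ can be computed in time polynomial in the size of $A$ and $1/\varepsilon$.*

*Proof.* Take $L$ of order $n^2/\varepsilon$ and apply Algorithm 2 recursively, starting from $\mathcal G^n$. After $O(\log(nL))$ rounds all boxes are points. There are $(nL)^{O(1)}$ of them, and one is $w^*$. Choose the best point and apply Lemma 3.4. The claim follows from (7). ∎

## 7 Hardness on larger scales

Put $H_p=M_p$ for $p=1$ and for $2<p<\infty$. For $1<p\le2$ put

$$H_p=\inf\{a>1:f_a''(0)<0\}=\inf\{a>1:\ a-p>a^{1-p}(pa-1)\},$$

where the second form comes from (4). Thus $H_2=2+\sqrt3$. Moreover $H_p<5$ for $1<p\le2$. Indeed, for $a=5$ and $x=p-1$ the inequality reads $(4-x)5^x>4+5x$, and this follows from $5^x\ge1+1.6x+1.28x^2$.

Fix a rational $p\ge1$ and $M>H_p$. After decreasing $M$, we may assume that $M>H_p$ is rational and that (6) holds for some $\tau$ with $e^\tau$ rational. For $1<p\le2$ we take $\tau=0$. Implicit constants depend only on these fixed data.

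A *mixture* is a function $\mathbb Ef_b$, where $b$ is a random number in $[1/M,M]$. We first construct mixtures with very flat minima, against which a small concave term has an effect.

**Lemma 7.1.** *There are a rational $k>2$, constants $c,c_0,c_\tau>0$ and mixtures $T,P_0,P_\tau$ such that, for $|t|\le3R$ and $\sigma\in\{0,\tau\}$,*

$$T(\tau+t)-T(\tau)\ge ct^2,\qquad c|t|^k\le P_\sigma(\sigma+t)-P_\sigma(\sigma)=c_\sigma|t|^k+O(|t|^{k+1}).$$

*Proof.* By compactness, it suffices to obtain the stated behaviour near $t=0$ together with a strict global minimum there.

For $p\le2$ take $T=f_{e^\tau}$. For $p>2$ choose rational $b_1<e^\tau<b_2$ in $[1/M,M]$ with $b_2/b_1\le p$, and mix $f_{b_1}$ with $f_{b_2}$ so that $T'(\tau)=0$. By Lemma 4.2, $T''>0$ between $\ln b_1$ and $\ln b_2$. Outside this interval $T$ grows with the distance from it.

It remains to construct $P_\sigma$.

*Case $p>2$.* Take $P_\sigma=f_{e^\sigma}$ and $k=p$.

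*Case $p=1$.* Define $b$ by $\sinh\ln b=\sinh\sigma+\rho Y^{1/3}$, where $Y$ is uniform on $[-1,1]$ and $\rho>0$ is a small rational number. Put $y=\sinh(\sigma+t)-\sinh\sigma$. By (5), the derivative of $\mathbb Ef_b(\sigma+t)$ with respect to $y$ equals $2(y/\rho)^3$ for $|y|\le\rho$, and $2\operatorname{sgn}y$ otherwise. So the claim holds with $k=4$.

*Case $1<p\le2$.* Here $\tau=0$. Take $a=H_p$ and $P_0=(f_a+f_{1/a})/2$. This function is even, and $P_0''(0)=0$. On the complex disc $|t|<\ln a$ it is represented by the binomial series

$$P_0(t)=\sum_{l\ge0}\gamma_l\big[a^{p-l}\cosh(lt)+a^{-l}\cosh((l-p)t)\big],\qquad\gamma_l=(-1)^l\binom pl.$$

Here $\gamma_0,\gamma_2>0$, $\gamma_1<0$, and $\gamma_l\ge0$ for $l\ge3$. For $j\ge2$ put $\chi(y)=y^{2j}-y^2$. Subtracting $P_0''(0)=0$, we get

$$P_0^{(2j)}(0)=\sum_{l\ge0}\gamma_l\big[a^{p-l}\chi(l)+a^{-l}\chi(l-p)\big].$$

We have $\chi(0)=\chi(1)=0$, $-1\le\chi\le0$ on $[-1,1]$, and $\chi\ge0$ elsewhere. So all terms with $l\ne2$ are nonnegative, and the term with $l=2$ is at least $11\gamma_2a^{-2}>0$. All Taylor coefficients of even order at least $4$ are therefore positive, and $P_0$ increases strictly on $[0,\ln a]$. Beyond $\ln a$ both of its summands increase. Again $k=4$. ∎

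Next we simulate mixtures by an ordinary PCM. Blowing up an instance and filling it with a pseudorandom pattern is a known way of proving hardness for dense problems; see Ailon and Alon [2].

**Lemma 7.2.** *Let $q$ be a prime. For $1\le i<j\le m$ let $g_{ij}=\frac1q\sum_{s\in\mathbb Z_q}f_{b_{ij}(s)}$, with rational $b_{ij}(s)\in[1/M,M]$. Put $\Phi(w)=\sum_{i<j}g_{ij}(w_i-w_j)$. One can construct in polynomial time a matrix in $\mathcal A(M)$ of order $mq^3$ for which*

$$q^{-6}\min F=\min_{[-R,R]^m}\Phi+O(m^2q^{-1/6}).$$

*Proof.* Let $N=q^3$. The indices are the pairs $(i,x)$ with $x\in\mathbb Z_q^3$. For $i<j$, the entry in row $(i,x)$ and column $(j,y)$ is $b_{ij}(x\cdot y)$. For $i=j$ it is $1$.

Let $\xi$ be a primitive $q$th root of unity. For $l\ne0$ in $\mathbb Z_q$, the matrix $[\xi^{\,l\,x\cdot y}]$ has orthogonal rows and spectral norm $\sqrt N$. By Fourier inversion, for all $X,Y\subseteq\mathbb Z_q^3$ and all $s$,

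$$\Big|\#\{(x,y)\in X\times Y:x\cdot y=s\}-\frac{|X||Y|}q\Big|\le N^{3/2}.$$

Given $w\in[-R,R]^{mN}$, round its coordinates to $K=\lceil q^{1/6}\rceil$ equally spaced values, and apply this estimate to the level sets. For $i<j$ we get

$$\frac1{N^2}\sum_{x,y}\big(f_{b_{ij}(x\cdot y)}-g_{ij}\big)(w_{ix}-w_{jy})=O\big(K^{-1}+K^2qN^{-1/2}\big)=O(q^{-1/6}).$$

So, up to $O(m^2q^{-1/6})$, the terms of $N^{-2}F(w)$ with $i<j$ add up to the average of $\Phi(w_{1x_1},\dots,w_{mx_m})$ over all $x_1,\dots,x_m$. The terms with $i=j$ are nonnegative, and they vanish when $w_{ix}$ does not depend on $x$. Together with Lemma 4.1, this gives both inequalities. ∎

The mixtures will be used to approximate the function

$$\Psi(z)=\sum_{1\le i<j\le m}\big(|z_i-z_j|^k-\theta_{ij}(z_i-z_j)^2\big),\qquad\theta_{ij}=\theta_{ji}\in\Big\{0,\ \frac k2,\ 2^{k-2},\ 2^{k-2}+\frac14\Big\}.$$

**Lemma 7.3.** *For fixed rational $k>2$, computing $\min_{z\in\mathbb R^m}\Psi(z)$ with error at most $1/4$ is NP-hard.*

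*Proof.* We reduce from the unweighted Maximum Cut problem [13, 14]. Take a graph with $\nu$ vertices and maximum cut size $\mu$. For two vertices put $\theta_{ij}=2^{k-2}+\frac14$ if they are adjacent, and $\theta_{ij}=2^{k-2}$ otherwise. Add $N$ auxiliary indices. Put $\theta_{ij}=0$ between two auxiliary indices, and $\theta_{ij}=k/2$ between an auxiliary index and a vertex.

Let $\psi(s)=|s|^k-\frac k2s^2$. Placing the auxiliary indices at $0$ and the two sides of a maximum cut at $\pm1$ gives $\Psi=N\nu\psi(1)-\mu$.

For arbitrary $z$, choose the auxiliary index $j$ minimizing $\sum_{i\le\nu}\psi(z_i-z_j)$, and translate so that $z_j=0$. The terms involving auxiliary indices add up to at least $N\sum_{i\le\nu}\psi(z_i)$.

Let $d_i=\big||z_i|-1\big|$. The only minima of $\psi$ are $\pm1$, they are nondegenerate, and $k>2$. Hence $\psi(z_i)\ge\psi(1)+c'd_i^2$ for a constant $c'>0$. The term of two vertices is locally Lipschitz and bounded below, so it is at least its value at the nearest signs minus $C'(d_i+d_j)$. Therefore

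$$\Psi(z)\ge N\nu\psi(1)-\mu+\sum_{i\le\nu}(c'Nd_i^2-C'\nu d_i)\ge N\nu\psi(1)-\mu-\frac{C'^2\nu^3}{4c'N}.$$

For a suitable $N=O(\nu^3)$ the last fraction is at most $1/4$. An approximation of $\min\Psi$ within $1/4$ then determines the integer $\mu$. ∎

**Theorem 7.4.** *Let $p\ge1$ be rational and let $M>H_p$. Computing $\min F$ with error at most $1$ is NP-hard on $\mathcal A(M)$. In particular, unless P = NP, problem (1) has no fully polynomial approximation scheme on $\mathcal A(M)$.*

*Proof.* Take $k,T,P_0,P_\tau$ from Lemma 7.1 and an instance of $\Psi$. Let $\eta=m^{-C}$, where $C$ is a large constant, and let $c_*=2c_0+2c_\tau$. Put

$$\lambda_{ij}=\frac{c_*\theta_{ij}\eta^{k-2}}{|f_M''(\tau)|},\qquad\mu_i=-\frac{f_M'(\tau)}{f_{1/M}'(\tau)}\sum_{j\ne i}\lambda_{ij}.$$

These numbers are small. They are nonnegative because $f_M'(\tau)<0<f_{1/M}'(\tau)$. On the indices $1,\dots,m,1',\dots,m'$ define

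$$\begin{aligned}\Phi(w)={}&\sum_{i<j}\big[P_0(w_i-w_j)+P_0(w_{i'}-w_{j'})\big]\\&+\sum_{i\ne j}\big[(1-\lambda_{ij})P_\tau+\lambda_{ij}f_M\big](w_{i'}-w_j)\\&+\sum_i\big[(1-\mu_i)T+\mu_if_{1/M}\big](w_{i'}-w_i).\end{aligned}$$

Each pair of indices carries exactly one mixture. Its orientation is immaterial, since $f_b(-t)=f_{1/b}(t)$. We minimize $\Phi$ on $[-R,R]^{2m}$.

Write $w_i=\eta z_i$ and $w_{i'}=\tau+\eta z_i+\delta_i$, and let $\Phi_0$ be the value of $\Phi$ at $z=\delta=0$. Expand $f_M$ and $f_{1/M}$ at $\tau$. Since $\lambda_{ij}=\lambda_{ji}$, their linear terms cancel:

$$f_M'(\tau)\sum_{i\ne j}\lambda_{ij}(\eta z_i-\eta z_j+\delta_i)+f_{1/M}'(\tau)\sum_i\mu_i\delta_i=0.$$

Thus $\Phi-\Phi_0$ is a sum of remainders of three kinds.

1. The first line contributes $P_0(t)-P_0(0)$, for $t=\eta(z_i-z_j)$ and for $t=\eta(z_i-z_j)+\delta_i-\delta_j$.
2. The second line contributes, for $t=\eta(z_i-z_j)+\delta_i$,
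$$(1-\lambda_{ij})\big(P_\tau(\tau+t)-P_\tau(\tau)\big)-\tfrac12c_*\theta_{ij}\eta^{k-2}t^2+O(\eta^{k-2}|t|^3).$$
3. The third line contributes terms that vanish at $\delta_i=0$ and are at least $(1-\mu_i)c\delta_i^2-O(\mu_i\delta_i^2)\ge c\delta_i^2/2$.

Each remainder of the first two kinds is at least

$$\tfrac c2|t|^k-O(\eta^{k-2}t^2)\ge\tfrac c4|t|^k-O(\eta^k).$$

There are $O(m^2)$ of them. So every point with $\Phi\le\Phi_0$, and in particular every minimizer, satisfies

$$|z_i-z_j|=O(m),\qquad|\delta_i|=O(m\eta^{k/2}).\tag{9}$$

Put $\beta=\min\{1,k/2-1\}>0$. Under (9), each argument above has the form $t=\eta\,(z_i-z_j+O(m\eta^\beta))$. By Lemma 7.1, the remainders of the first two kinds then add up to

$$c_*\eta^k\big(\Psi(z)+O(m^{k+3}\eta^\beta)\big).$$

The remainders of the third kind are nonnegative, so this bounds $\min\Phi$ from below.

For the upper bound take $\delta=0$ and a minimizer $z$ of $\Psi$ with $z_1=0$. Since $\Psi(z)\le0$, the same argument gives $|z_i-z_j|=O(m)$. So (9) holds and the corresponding point lies in $[-R,R]^{2m}$. Altogether,

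$$\frac{\min\Phi-\Phi_0}{c_*\eta^k}=\min\Psi+O(m^{k+3}\eta^\beta).\tag{10}$$

We choose $C$ so that the error in (10) is below $1/8$.

Finally, replace each mixture by an average of $q$ functions $f_b$ with rational $b\in[1/M,M]$. To do so, round the weights to multiples of $1/q$, replace the continuous distribution used for $p=1$ by its quantiles, and round the values of $b$. This changes each mixture by $O(1/q)$ on $[-2R,2R]$. The constants involved are fixed algebraic numbers and the quantiles are explicit, so this takes time polynomial in $m$ and $q$. For the same reason $\Phi_0$ and $c_*\eta^k$ can be computed to the required precision.

Apply Lemma 7.2. An approximation of $\min F$ within $1$ gives $\min\Phi$ within $O(m^2q^{-1/6})$. For a suitable prime $q$ of size polynomial in $m$, this error is below $c_*\eta^k/16$. By (10) we obtain $\min\Psi$ within $1/4$, which is NP-hard by Lemma 7.3. The last assertion follows because $\min F\le F(0)=O(n^2)$. ∎

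## 8 Conclusion

The network approach to unique Pareto-optimal priorities extends from LWAE to every general mean with $p>1$. It runs in polynomial time on the scales up to $M_p$, and for finite $p$ uniqueness fails on every larger scale. Unless P = NP, the same constant separates the tractable scales from the intractable ones for $p=1$ and $2<p<\infty$. For LSM that role is played by $2+\sqrt3$.

The results are theoretical, and we report no computational experiments. In particular, the degree of the polynomial in Theorem 6.4 depends on $M$ and is large. We leave open the complexity of (1) for $1<p<2$ with $M_p<M\le H_p$, and for $p=2$ with $M=2+\sqrt3$.
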